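# Mallows Model with Mismatched Distance Metrics: Which Medians Recover the Central Ranking?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $L_\alpha$-Mallows model, a ranking $\pi$ of $n$ items has probability proportional to $\exp(-\beta d_\alpha(\pi,\sigma_0))$, where $d_\alpha(\pi,\sigma)=\sum_i|\pi(i)-\sigma(i)|^\alpha$. When $\alpha$ is learned from data, the center $\sigma_0$ is first estimated by a median under a surrogate distance $d_\gamma$. We ask which surrogates are safe.

For all large $n$ and small $\beta$, with no relation required between them, we prove that the $d_\gamma$-median is consistent if and only if $(\alpha-1)(\gamma-1)\ge0$. Thus Spearman's footrule ($\gamma=1$) is the only exponent that works for every $\alpha$. When the condition fails, the median scrambles the top of the ranking, even with infinitely many samples. For $\alpha<1$, both the Borda count and the Kemeny rule are inconsistent. Our main tool is a local limit theorem for the marginals of concave models that allows $n$ to be arbitrarily large compared with the typical displacement.

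## 1 Introduction

Rank aggregation seeks a consensus among noisy rankings. The Mallows model [1, 2] describes the noise through a distance from a central ranking. Alimohammadi and Asgari [3] proposed learning this distance within the family

$$\mathbb P(\pi)=\frac{e^{-\beta d_\alpha(\pi,\sigma_0)}}{Z},\qquad \alpha,\beta>0.$$

Fitting $\alpha$ requires a center, and the maximum likelihood center depends on $\alpha$. They break this circle by first computing the median under a fixed surrogate $d_\gamma$, for which they take $\gamma=1$. Their Lemma 2.1 states that every $\gamma>0$ gives a consistent estimate for every $\alpha>0$.

The proof of that lemma uses monotonicity of $y\mapsto|y-s|^a-|y-t|^a$ for both $a=\alpha$ and $a=\gamma$. This holds only for $a\ge1$, whereas four of the five exponents fitted to real data in [3] are below one. So does the choice of surrogate matter, and is any choice safe before $\alpha$ is known?

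We answer both questions in terms of the *bandwidth*

$$L:=\min\{n,\beta^{-1/\alpha}\}.$$

**Failure under mismatch.** If one exponent is below one and the other is above, the median is wrong as soon as $L$ exceeds a constant. It moves order $L$ of the best items by order $L$ positions (Theorem 2.2). Lemma 2.1 of [3] is therefore false as stated.

**Recovery otherwise.** For every other pair of exponents, the median is exactly $\sigma_0$ as soon as $L$ exceeds a constant (Theorem 2.1). In this regime the footrule chosen in [3] is correct for $\alpha<1$ as well, and it is the only exponent that is correct for all $\alpha$.

**Related Work.** The closest result is the argument of [3], which is valid for $\alpha,\gamma\ge1$. It uses the classical property that correcting an inversion does not increase the distance [4]; see [5] for a recent application. Caragiannis, Procaccia and Shah [6] characterize the distances under which whole families of voting rules recover the truth. For $\alpha<1$, correcting an inversion can increase $d_\alpha$, and we find that standard rules disagree in the limit.

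When $\beta n^\alpha$ is fixed, Mukherjee [7, 8] showed that the model and its marginals are governed by a doubly stochastic scaling of the kernel. Tripathi [9] obtained sharp partition function asymptotics in that regime for smooth costs. The regime $n\gg L$ has been studied for $\alpha=1$ [10], for $\alpha\in\{1,2\}$ [11], and for $\alpha\ge1$ [12]. Our limit theorem treats $\alpha<1$ in all these regimes at once. It also controls differences between adjacent items, which exact recovery requires.

## 2 Estimating the Central Ranking via a Surrogate Distance

Let $\Pi$ be drawn from the model. A *$\gamma$-median* is a minimizer of $\mathbb E[d_\gamma(\Pi,\sigma)]$ over $\sigma\in S_n$. Given independent samples, the estimator is

$$\hat\sigma_m\in\arg\min_\sigma\sum_{l=1}^m d_\gamma(\pi^{(l)},\sigma).$$

Since $S_n$ is finite, the strong law shows that almost surely $\hat\sigma_m$ is a $\gamma$-median for all large $m$. It therefore suffices to study $\gamma$-medians. After relabeling the items, we take $\sigma_0=\mathrm{id}$.

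### 2.1 Statistical Guarantees

**Theorem 2.1 (Classification).** *For all $\alpha,\gamma>0$ there is $L_0(\alpha,\gamma)$ such that, whenever $L\ge L_0$,*

$$\sigma_0\text{ is the unique }\gamma\text{-median}\iff(\alpha-1)(\gamma-1)\ge0.$$

*If $\alpha,\gamma\ge1$, or if $\alpha=1$, then $\sigma_0$ is the unique $\gamma$-median for all $n$ and $\beta$.*

**Theorem 2.2 (Reversal at the Top).** *If $(\alpha-1)(\gamma-1)<0$, there are $\eta,L_0>0$, depending only on $\alpha,\gamma$, such that the following hold for $L\ge L_0$.*

1. *Every $\gamma$-median $\sigma$ is decreasing on $\{i\le\eta L:\sigma(i)\le\eta L\}$. It moves at least $\eta L/4-2$ items by more than $\eta L/8$ positions.*
2. *If $\alpha<1$, then $\mathbb P(\Pi(j)<\Pi(j+1))<1/2$ for all $j\le\eta L-1$.*

The $2$-median orders items by mean rank, so part 1 covers the Borda count. By part 2, a majority prefers the second-best item to the best one. Swapping these two items lowers the expected Kendall distance, so the Kemeny rule fails too.

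The reason is a boundary effect. The top two items mostly move downward, and item 2 has one step less to travel. Under a concave cost, this step saves most when the destination is near. Item 2 therefore tends to take the nearer of two destinations.

**Remark 2.3.** Failure requires some noise. For fixed $n$ and $\beta\to\infty$, the law of $\Pi$ concentrates at $\sigma_0$ and every $\gamma$ works.

### 2.2 Step 1: Exchanging adjacent items

Write $\phi(r)=|r|^\alpha$, $\psi(r)=|r|^\gamma$ and $A_{iy}=e^{-\beta\phi(i-y)}$, so that $Z=\operatorname{per}A$. Let $G(S|T)$ be the permanent of $A$ with rows $S$ and columns $T$ deleted, divided by $Z$. The marginal matrix

$$P_{iy}:=\mathbb P(\Pi(i)=y)=A_{iy}G(i|y)$$

is symmetric and invariant under reversing $[n]$. Define

$$R(i,s)=\mathbb E\,\psi(s-\Pi(i)),\qquad M_j(y,z)=G(j,j+1|y,z),$$

$$f_j(y)=\phi(j+1-y)-\phi(j-y),\qquad h_t(y)=\psi(t+1-y)-\psi(t-y).$$

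Summing over the positions of items $j$ and $j+1$ gives, for any function $h$,

$$\sum_y(P_{jy}-P_{j+1,y})h(y)=\sum_{y<z}M_j(y,z)A_{jy}A_{jz}\big(e^{-\beta f_j(z)}-e^{-\beta f_j(y)}\big)\big(h(y)-h(z)\big).\tag{1}$$

Each summand on the right has the sign of $(f_j(y)-f_j(z))(h(y)-h(z))$. For $h=h_t$, the left side equals

$$K(j,t):=R(j,t+1)+R(j+1,t)-R(j,t)-R(j+1,t+1).$$

Appendix A.2 proves Theorem 2.2 by showing that $K<0$ near the top.

**Example 2.4.** For $\gamma=2$ and fixed $n$, expanding (1) at $\beta=0$ gives

$$K(1,1)=\beta\Big(1+(n-1)^\alpha-\frac2{n-1}\sum_{r=1}^{n-2}r^\alpha\Big)+O(\beta^2).$$

For $\alpha=1/2$ and $n=17$, the bracket is $5-(40.46\ldots)/8<0$. So for small $\beta$, swapping the top two items improves on $\sigma_0$.

### 2.3 Step 2: Certifying optimality

To prove recovery we construct a dual solution of the assignment problem. Let $\bar P_{ty}=\frac12(P_{ty}+P_{t+1,y})$. Define $v_1=0$ and $v_{t+1}-v_t=\sum_y\bar P_{ty}h_t(y)$, and put

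$$\Gamma(i,s)=R(i,s)-R(i,i)-(v_s-v_i).$$

For $i<s$ this reads

$$\Gamma(i,s)=\sum_{t=i}^{s-1}\sum_y(P_{iy}-\bar P_{ty})h_t(y).\tag{2}$$

**Lemma 2.5.** *If $\Gamma(i,s)>0$ for all $i<s$, then $\sigma_0$ is the unique $\gamma$-median.*

*Proof.* Reversal gives $\Gamma(n+1-i,n+1-s)=\Gamma(i,s)$, so $\Gamma(i,s)>0$ for all $i\ne s$. Moreover $\sum_i\Gamma(i,\sigma(i))=\mathbb E\,d_\gamma(\Pi,\sigma)-\mathbb E\,d_\gamma(\Pi,\mathrm{id})$. ∎

Appendix A.1 verifies this condition for $\alpha,\gamma\ge1$ and for $\alpha=1$.

## 3 Recovery for Concave Distances

Throughout this section $\alpha<1$ and $\gamma\le1$, which is the remaining and main case.

**Proof Outline:** We bound the permanental minors of $A$ and identify their limits as $L\to\infty$. We then prove the continuum version of $\Gamma>0$ by reflection arguments. Appendix C returns to finite $n$, where the gaps $s-i\ll L$ and $s-i\gg L$ need separate treatment.

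Constants $C$ depend only on $\alpha,\gamma$. Put $\lambda=\beta L^\alpha=\min\{1,\beta n^\alpha\}$. Either $\lambda=1$ or $L=n$, and hence

$$A_{iy}=e^{-\lambda\phi((i-y)/L)}\le e^{1-\phi((i-y)/L)}.\tag{3}$$

### 3.1 Marginal Decay

**Lemma 3.1.** *Let $L\ge10$ and $|S|=|T|=r\le3$. Then $G(S|T)\le CL^{-r}$. If $r\le2$, replacing one element $y$ of $S$ or $T$ by a new element $y'$ changes $G(S|T)$ by at most $C\lambda|y-y'|L^{-r-1}$.*

In particular $P_{iy}\le CL^{-1}e^{-\beta|i-y|^\alpha}$. The proof, in Appendix B.1, uses the triangle inequality for $\phi$ and the positive definiteness of $A$.

### 3.2 Limiting Marginals

Consider any sequence of models with $L\to\infty$, each with a base index $o\in[n]$. Write $\hat\jmath=(j-o)/L$.

**Theorem 3.2 (Local Limit).** *Along a subsequence, $\lambda\to\lambda_*\in[0,1]$, the intervals $[\hat1,\hat n]$ converge to a closed interval $I$, possibly unbounded, and the following holds with $k=e^{-\lambda_*\phi}$. There is a bounded continuous function $a>0$ on $I$ such that*

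$$p(x,y):=a(x)a(y)k(x-y)\quad\text{satisfies}\quad\int_Ip(x,y)\,dy=1\quad(x\in I).\tag{4}$$

*With $\mu(x)=\int_Ip(x,z)\phi'(x-z)\,dz$, whenever $\hat\jmath\to x$ and $\hat c\to y$,*

$$LG(j|c)\to a(x)a(y),\qquad\frac{L^2}{\lambda}\big(G(j|c)-G(j+1|c)\big)\to-a(x)a(y)\mu(x).\tag{5}$$

The key point is that the positions of two items become independent. Their limiting covariance kernel is positive semidefinite, while the Alexandrov–Fenchel inequality makes its diagonal nonpositive. It must therefore vanish. The details are in Appendix B.2.

### 3.3 Optimality in the Limit

If $\lambda_*>0$, put $q=p/\lambda_*$. If $\lambda_*=0$, then $I$ has length one and $a\equiv1$, and we put

$$q(x,y)=\bar\phi(x)+\bar\phi(y)-\phi(x-y),\qquad\bar\phi(x)=\int_I\phi(x-z)\,dz.$$

**Proposition 3.3.** *For all $x<s$ in $I$,*

$$\Gamma_*(x,s):=\int_x^s\!\int_I\big(q(x,y)-q(t,y)\big)\psi'(t-y)\,dy\,dt>0.$$

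The integrand can take both signs. We control it by showing that $a$ decreases away from the ends of $I$ (Appendices B.3 and B.4).

**Limitations and Future Work.** For $\alpha<1$ and $\gamma\le1$, the constant $L_0$ comes from compactness and is not explicit. We have not determined whether recovery in that quadrant holds for every $n$ and $\beta$. Our results concern the central ranking only, and not the subsequent estimation of $\alpha$ and $\beta$.

## A Proofs for Convex and Mismatched Distances

### A.1 The Cases That Hold for All $n$ and $\beta$

**Case $\alpha,\gamma\ge1$.** This is the argument of [3]. Both $f_j$ and $h_t$ are nonincreasing, so $K\ge0$ by (1). The pair $(y,z)=(t,t+1)$ shows that $K(t,t)>0$. Hence

$$\Gamma(i,s)=\sum_{t=i}^{s-1}\Big(\tfrac12K(t,t)+\sum_{j=i}^{t-1}K(j,t)\Big)>0.$$

**Case $\alpha=1$.** Here $f_j(y)=1$ for $y\le j$ and $f_j(y)=-1$ otherwise. Taking $h$ to be an indicator in (1) shows that $P_{jy}$ strictly decreases as $j$ moves away from $y$. So the terms of (2) with $y\notin[i,s]$ are nonnegative.

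For the other terms, use the odd function $\chi(r)=\frac12(\psi(r+1)-\psi(r-1))$. For any matrix $P$,

$$\sum_{t=i}^{s-1}\bar P_{ty}h_t(y)=\sum_{t=i}^sP_{ty}\chi(t-y)-\tfrac12P_{sy}h_s(y)-\tfrac12P_{iy}h_{i-1}(y).\tag{6}$$

When $P$ is symmetric, the $\chi$ terms cancel on summing over $y\in[i,s]$.

Subtract the constant $P_{is}$ from every entry of $P$. This leaves (2) unchanged and gives a symmetric matrix $\tilde P$ that is nonnegative on $[i,s]^2$. Let $\Delta=s-i$. Applying (6) and dropping the terms $\frac12\tilde P_{sy}h_s(y)\ge0$ gives

$$\Gamma(i,s)\ge\sum_{r=0}^{\Delta-1}\tilde P_{i,i+r}\Big(\psi(\Delta-r)-\frac{\psi(r)+\psi(r+1)}2\Big)>\sum_{r=0}^{\Delta-1}\tilde P_{i,i+r}\big(\psi(\Delta-r)-\psi(r+1)\big).$$

Since $\tilde P_{i,i+r}$ decreases in $r$, pairing $r$ with $\Delta-1-r$ shows that the last sum is nonnegative. ∎

### A.2 Proof of Theorem 2.2

**Lemma A.1.** *For each $\alpha>0$ there is $\theta>0$ such that $M_j(y',z)\ge\theta M_j(y,z)$ whenever $L\ge10$, the indices $y,y',z$ are distinct, and $y,y'\le L$.*

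*Proof.* Draw a bijection from $[n]\setminus\{j,j+1\}$ to $[n]\setminus\{y,z\}$ with probability proportional to the product of its entries of $A$. If $r$ is the row matched to $y'$, then

$$M_j(y',z)/M_j(y,z)=\mathbb E[A_{ry}/A_{ry'}].$$

For $\alpha\le1$, the triangle inequality gives $A_{ry}/A_{ry'}\ge e^{-1}$.

For $\alpha>1$, it suffices to find $\Lambda=\Lambda(\alpha)\ge5$ with $\mathbb P(r>\Lambda L)\le\frac12$, since then $\theta=\frac12e^{-\Lambda^\alpha}$ works. We use an uncrossing argument, as in [3, 12]. We may assume $n>\Lambda L$, so that $\beta=L^{-\alpha}$.

At least $L$ rows $\rho\le4L$ are matched to columns $c>2L$. If $r>\Lambda L$, exchanging the columns of $r$ and such a row $\rho$ multiplies the weight by

$$\exp\int_{\rho/L}^{r/L}\big[\phi'(u-y'/L)-\phi'(u-c/L)\big]du\ \ge\ e^{\Phi(c/L)},$$

where $\Phi(x)=\int_4^\Lambda[\phi'(u-1)-\phi'(u-x)]\,du$ is positive and increasing for $x\ge2$. The new bijection and $c$ determine the old bijection and $\rho$. Therefore

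$$L\,\mathbb P(r>\Lambda L)\le\sum_{c>2L}e^{-\Phi(c/L)}\le1+L\int_2^\infty e^{-\Phi(x)}dx.$$

We have $\Phi(x)\ge\alpha(x-5)^{\alpha-1}$ for $x\ge5$. Also $\Phi(2)=\phi(\Lambda-1)-\phi(\Lambda-2)-\phi(3)+\phi(2)\to\infty$ as $\Lambda\to\infty$. By dominated convergence the last integral tends to zero. ∎

*Proof of Theorem 2.2.* Let $\eta\le1/16$ and $j,t\le\eta L-1$, with $L$ large. Write $f=f_j$ and $h=h_t$, and let $T(y,z)$ be the summand in (1). Beyond $\eta L$, the functions $f$ and $h$ are strictly monotone in opposite directions. Hence $T(y,z)<0$ for $\eta L<y<z$. With $J=[L/8,L/4]\cap\mathbb Z$, put

$$\Sigma=\sum_{y'\in J}\ \sum_{z\ge L/2}|T(y',z)|>0.$$

We show that the terms with $y\le\eta L$ have total absolute value less than $\Sigma$.

For $y>j$ we have $f(y)=-\alpha\xi_y^{\alpha-1}$ for some $\xi_y\in(y-j-1,y-j)$. If $y'\in J$ and $z\ge L/2$, then $\xi_{y'}\in[L/16,L/4]$ and $\xi_z\ge\frac74\xi_{y'}$. The same holds for $h$. Since $\alpha,\gamma\ne1$,

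$$L^{\alpha-1}+|f(z)|\le C|f(y')-f(z)|,\qquad L^{\gamma-1}+|h(z)|\le C|h(y')-h(z)|.\tag{7}$$

Let $\omega(y)=(1+L^{1-\alpha}|f(y)|)(1+L^{1-\gamma}|h(y)|)$. For $y\le L$ we have $A_{jy}\in[e^{-1},1]$ and $\beta|f(y)|\le1$. We also use

$$|e^{-u}-e^{-v}|=e^{-\min(u,v)}(1-e^{-|u-v|}),\qquad1-e^{-bx}\le b(1-e^{-x})\quad(b\ge1,\ x\ge0).$$

Compare the factors of $T$ one at a time, using these facts, (7) and Lemma A.1. For $y\le\eta L$ and $y'\in J$, this gives

$$|T(y,z)|\le\begin{cases}C\,\omega(y)\,|T(y',z)|,&z\ge L/2,\\ C\,\omega(y)\,\omega(z)\,|T(y',z')|,&y<z<L/2\le z'\le L.\end{cases}$$

On $y\le L$, the factor of $\omega$ belonging to the exponent above one is bounded. The sum of the other factor telescopes. With $\epsilon=\min(\alpha,\gamma)$, it follows that $\sum_{y\le\xi L}\omega(y)\le C\xi^\epsilon L$ for $\eta\le\xi\le1$. Averaging over $y'$ and $z'$ now gives

$$\sum_{y\le\eta L}\ \sum_{z>y}|T(y,z)|\le C\eta^\epsilon\,\Sigma.$$

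For small $\eta$, therefore, $K(j,t)<0$ for all $j,t\le\eta L-1$.

Summing over a rectangle gives $R(i,s')+R(i',s)<R(i,s)+R(i',s')$ whenever $i<i'\le\eta L$ and $s<s'\le\eta L$. So a median cannot send $i$ to $s$ and $i'$ to $s'$, which is the claimed monotonicity. In particular, two items $i,i'\le\eta L/2$ that each move by at most $\eta L/8$ satisfy $|i-i'|<\eta L/4$. There are at most $\eta L/4+1$ such items, which proves part 1.

For part 2, $\mathbb P(\Pi(j)<\Pi(j+1))-\mathbb P(\Pi(j)>\Pi(j+1))$ is the right side of (1) with the factor $h(y)-h(z)$ deleted. If $\alpha<1$, its terms with $\eta L<y<z$ are negative. The same comparison applies, with the second factor of $\omega$ deleted. ∎

## B Proofs for Concave Distances

### B.1 Proof of Lemma 3.1

Let $i\in V\subseteq[n]$, and let $A[V]$ be the principal submatrix on $V$. Every permutation of $V$ arises uniquely from one of $V\setminus\{i\}$, either by fixing $i$ or by replacing an arrow $c\to j$ with $c\to i\to j$. The triangle inequality gives $A_{ci}A_{ij}/A_{cj}\ge A_{ij}^2$. So if $|V|\ge n-2$,

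$$\frac{\operatorname{per}A[V]}{\operatorname{per}A[V\setminus\{i\}]}\ge\sum_{j\in V}A_{ij}^2\ge e^{-2}(L-2).$$

Hence $G(S|S)\le CL^{-r}$.

The matrix $A$ is positive semidefinite, because $e^{-\beta\phi}$ is the characteristic function of a stable law. The inequality $\operatorname{per}(XY^{\top})^2\le\operatorname{per}(XX^{\top})\operatorname{per}(YY^{\top})$ of [13] then gives $G(S|T)^2\le G(S|S)G(T|T)$. This proves the first claim.

For the second claim, expansion along a column gives

$$G(S|T_0\cup\{y\})-G(S|T_0\cup\{y'\})=\sum_{c\notin S}(A_{cy'}-A_{cy})\,G(S\cup\{c\}|T_0\cup\{y,y'\}).$$

By telescoping, $\sum_c|A_{c,y+1}-A_{cy}|\le2(1-e^{-\beta n^\alpha})\le2\lambda$. Now apply the first claim. Rows are treated in the same way. ∎

### B.2 Proof of Theorem 3.2

By Lemma 3.1, $LG(j|c)$ and $L^2G(j,j'|c,c')$ are uniformly bounded and uniformly Lipschitz in the rescaled indices. Extend them to Lipschitz functions on Euclidean space and apply Arzelà–Ascoli. Along a subsequence, $\lambda$ and the intervals converge, and these functions converge locally uniformly to $g(x,y)$ and $g_2(x,x';y,y')$. The function $g$ is symmetric, and $g_2$ is symmetric in $x,x'$ and in $y,y'$. Define

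$$H\big((x,y),(x',y')\big)=g_2(x,x';y,y')-g(x,y)g(x',y').$$

**Step 1: $H$ is positive semidefinite.** For continuous, compactly supported $F$,

$$\operatorname{Var}\Big(\frac1L\sum_jF\big(\hat\jmath,\widehat{\Pi(j)}\big)\Big)\to\int_{I^4}F(x,y)k(x-y)\,F(x',y')k(x'-y')\,H,$$

since terms with coinciding indices contribute $O(1/L)$. As $k>0$ and $H$ is continuous, $H$ is a positive semidefinite kernel on $I^2$.

**Step 2: its diagonal is nonpositive.** Let $\hat\jmath\to x$, and put $\langle u,w\rangle=\sum_{c\ne c'}u_cw_{c'}M_j(c,c')$. This is $Z^{-1}$ times the permanent of $A$ with rows $j,j+1$ replaced by $u,w$. For nonnegative rows, the Alexandrov–Fenchel inequality for permanents [14] states that

$$\langle u,w\rangle^2\ge\langle u,u\rangle\langle w,w\rangle.$$

Take $u_c=A_{jc}$ and $w_c=F(\hat c)$, with $F\ge0$ continuous and compactly supported. Then $\langle u,w\rangle=\sum_cw_cG(j+1|c)$. By Lemma 3.1 and (3), $\langle u,u\rangle=\sum_cA_{jc}G(j+1|c)=1+O(1/L)$. In the limit,

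$$\Big(\int_IF(y)g(x,y)\,dy\Big)^2\ge\int_{I^2}F(y)F(y')g_2(x,x;y,y')\,dy\,dy'.$$

Concentrating $F$ at $y$ gives $H((x,y),(x,y))\le0$.

**Step 3: factorization.** By Steps 1 and 2, $H\equiv0$. The symmetry of $g_2$ now gives $g(x,y)g(x',y')=g(x,y')g(x',y)$, and in particular $g(x,y)^2=g(x,x)g(y,y)$. With $a(x)=g(x,x)^{1/2}$, we obtain

$$g=a(x)a(y),\qquad g_2=a(x)a(x')a(y)a(y').$$

By (3) and dominated convergence, $\sum_cP_{jc}=1$ becomes (4). This also forces $a>0$.

Finally, $G(j|c)-G(j+1|c)=\sum_{z\ne c}(A_{j+1,z}-A_{jz})M_j(c,z)$, and

$$\frac{A_{j+1,z}-A_{jz}}\lambda=-\int_{(j-z)/L}^{(j+1-z)/L}\phi'(r)e^{-\lambda\phi(r)}dr.$$

As in (3), the integrand is dominated by the integrable function $|\phi'|e^{1-\phi}$. Dominated convergence gives the second limit in (5). ∎

### B.3 Monotonicity of the Scaling Function

Let $D(y)$ be the distance from $y$ to $\mathbb R\setminus I$, with $D=\infty$ if $I=\mathbb R$.

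**Lemma B.1.** *If $\lambda_*>0$ and $y,z\in I$ satisfy $D(y)\le D(z)$, then $a(y)\ge a(z)$.*

*Proof.* We compare $a$ with its mirror image, as in the method of moving planes [15]. After a translation and reflection, $y=-z<0$. The hypothesis then says that $-r\in I$ implies $r\in I$ for $r>0$.

Extend $a$ by zero and let $u=k*a$, so that $u=1/a$ on $I$. For $r>0$ put $b(r)=a(r)-a(-r)$ and

$$w(r)=u(r)-u(-r)=\int_0^\infty\big[k(r-r')-k(r+r')\big]b(r')\,dr'.$$

If $b(r)<0$, then $\pm r\in I$, and so $w(r)>0$. By continuity, $w\ge0$ on the closure $E$ of $\{b<0\}$ in $(0,\infty)$.

We claim that the kernel in brackets is a Green function. By complete monotonicity, $k(r)=\int e^{-s|r|}\nu(ds)$ for a probability measure $\nu$ on $(0,\infty)$. Hence

$$k(r)=\int_0^\infty\frac{e^{-r^2/4\tau}}{\sqrt{4\pi\tau}}\,U(\tau)\,d\tau,\qquad U(\tau)=\int2se^{-s^2\tau}\nu(ds).$$

The Laplace transform of $U$ is the Stieltjes function $\zeta\mapsto\int2s(\zeta+s^2)^{-1}\nu(ds)$. The reciprocal of a nonzero Stieltjes function is a Bernstein function, and every Bernstein function is the Laplace exponent of a possibly killed subordinator [16, Chapters 7 and 5]. So $U$ is the potential density of a subordinator.

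Let $X$ be Brownian motion with generator $d^2/dr^2$, killed at $0$ and time-changed by an independent copy of this subordinator. By the reflection principle, $w(r)=\mathbb E_r\int_0^\infty b(X_\tau)\,d\tau$, which proves the claim.

Let $T$ be the entrance time of $X$ into $E$. The strong Markov property gives

$$w(r)=\mathbb E_r\int_0^Tb(X_\tau)\,d\tau+\mathbb E_r[w(X_T);T<\infty]\ge0.$$

Thus $u(z)\ge u(-z)$, that is, $a(y)\ge a(z)$. ∎

### B.4 Proof of Proposition 3.3

First let $\lambda_*>0$. All integrals are restricted to $I$. Each inequality below also has a mirror image, obtained by reflecting the line. For $x<t$ define

$$N(x,t;z)=\int_{y>z}\big(p(t,y)-p(x,y)\big)dy=\int_{y\le z}\big(p(x,y)-p(t,y)\big)dy.$$

**Step 1: reflection.** If $x<t$, $D(x)\le D(t)$ and $z\le x+t-\inf I$, then

$$\int_{y\le z}a(y)\big[k(x-y)-k(t-y)\big]dy\ge0.\tag{8}$$

Indeed, the bracket is odd about $(x+t)/2$ and positive to its left. Each $y\le z$ to its right has a mirror image in $I$, where $a$ is at least as large by Lemma B.1.

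Since also $a(x)\ge a(t)$, we get $N(x,t;z)\ge0$ for these $z$. If instead $D(t)\le D(x)$, the mirror argument gives $N(x,t;z)\ge0$ for all $z\ge x$. Thus, for $z\ge x$,

$$N(x,t;z)\ge0\quad\text{unless }D(x)<D(t)\text{ and }z>x+t-\inf I.\tag{9}$$

Moreover $N(x,t;t)>0$ if $t<\sup I$. When $a(x)>a(t)$, this follows from (8). Otherwise $p(t,y)>p(x,y)$ for all $y>t$.

**Step 2: comparison within a row.** We claim that

$$p(x,y)\ge p(x,z)\quad\text{if }x\le y\le z\text{ and }z+(y-x)\in I.\tag{10}$$

This is clear if $a(y)\ge a(z)$. Otherwise $D(z)<D(y)$, and the mirror image of (8) gives

$$\int_{c\ge x}a(c)k(z-c)\,dc\ge\int_{c\ge x}a(c)k(y-c)\,dc.$$

For $c<x$, concavity gives $k(z-c)\ge\rho\,k(y-c)$, where $\rho=k(z-x)/k(y-x)\le1$. Adding the two ranges gives $1/a(z)\ge\rho/a(y)$, which is (10).

**Step 3: two nonnegative quantities.** Fix $x<s$. For $x<t<s$ put

$$B(t)=\int_0^{s-t}\big[p(x,x+v)-p(x,s-v)\big]dv,\qquad\Theta(t)=B(t)+N(x,t;s).$$

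The integrand of $B$ is odd about $v=(s-x)/2$, and by (10) it is nonnegative to the left of that point. So $B\ge0$.

We claim that $\Theta\ge0$ too. By (9) and a translation, we may assume that $\inf I=0$, $D(x)<D(t)$ and $x+t<\ell:=\sup I$. With $\delta=t-x$,

$$\Theta(t)=N(x,t;t)+\int_t^s\big[p(x,y-\delta)-p(t,y)\big]dy.$$

Write $N(x,t;t)$ as an integral over $[0,t]$. In every term $p(x,\cdot)$, replace the factor $a(x)$ by $a(t)\le a(x)$. Then discard the integral over $[x,t]$, which is nonnegative by the pairing in Step 1. This leaves

$$\frac{\Theta(t)}{a(t)}\ge\int_0^xa(x-v)k(v)\varepsilon(v)\,dv+\int_t^sk(y-t)\big[a(y-\delta)-a(y)\big]dy,\tag{11}$$

where $\varepsilon(v)=1-k(v+\delta)/k(v)$ is nonnegative and decreasing. If $\ell=\infty$, then $a$ is nonincreasing and the claim follows.

Suppose $\ell<\infty$. By Lemma B.1, $a(y)=a(\ell-y)$. The difference $a(y-\delta)-a(y)$ is therefore odd about the midpoint of $[t,\ell-x]$, and it is nonnegative to the left of that point. Its integral from $t$ to any point of $[t,\ell-x]$ is thus nonnegative. Since $k$ decreases, integration by parts shows that the range $y\le\min(s,\ell-x)$ contributes a nonnegative amount to the last integral in (11).

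On the remaining range the integrand is nonpositive, so we may extend that range to $\ell$. Put $y=\ell-v$ with $0\le v\le x$. Then $k(y-t)\le k(x-v)$. The mirror image of (10), in row $2v+\delta\le\ell$, gives $a(v+\delta)k(v)\ge a(v)k(v+\delta)$. Hence

$$0\le a(y)-a(y-\delta)=a(v)-a(v+\delta)\le a(v)\varepsilon(v).$$

Substituting into (11),

$$\frac{\Theta(t)}{a(t)}\ge\int_0^x\varepsilon(v)\big[a(x-v)k(v)-a(v)k(x-v)\big]dv.$$

The bracket is odd about $x/2$. It is nonnegative for $v\le x/2$, by the mirror image of (10) in row $x$. Since $\varepsilon$ decreases, $\Theta(t)\ge0$.

**Step 4: splitting the integral.** We use an elementary fact. If an integrable function $F$ on an interval starting at $0$ changes sign at most once, from positive to negative, and $\omega\ge0$ is nonincreasing, then

$$\int\omega F\ge\omega(0)\min\Big\{0,\int F\Big\}.$$

This follows by comparing $\omega$ with its value at the sign change. Now split $\lambda_*\Gamma_*(x,s)$ according to the location of $y$.

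- *Range $y<x$.* By concavity, $p(x,y)/p(t,y)$ and $\psi'(t-y)$ are nonincreasing as $y$ moves left. Since $N(x,t;x)\ge0$, this range contributes a nonnegative amount for each $t$.
- *Range $y>s$.* Likewise, $p(t,y)/p(x,y)$ and $\psi'(y-t)$ are nonincreasing in $y$. For each $t$, this range contributes at least $\psi'(s-t)\min\{0,N(x,t;s)\}$.
- *Range $x\le y\le s$.* The term $p(t,y)\psi'(t-y)$ is antisymmetric and integrates to zero over $[x,s]^2$. By Fubini, what remains is
$$\int_x^sp(x,y)\big[\psi(s-y)-\psi(y-x)\big]dy=\int_x^s\psi'(s-t)B(t)\,dt.$$

Together these give

$$\lambda_*\Gamma_*(x,s)\ge\int_x^s\psi'(s-t)\min\{B(t),\Theta(t)\}\,dt.\tag{12}$$

The integrand is nonnegative by Step 3. It remains to show that it is positive for $t$ just below $s$.

The inequality $k(s-c)\ge k(s-x)k(x-c)$ is strict for $c$ near $s$. Integrating it against $a(c)$ gives $p(x,x)>p(x,s)$, so $B(t)>0$ for such $t$. If $s=\sup I$, then $\Theta=B$. Otherwise $\Theta(t)\to N(x,s;s)>0$ as $t\uparrow s$. Hence $\Gamma_*(x,s)>0$.

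**Step 5: the case $\lambda_*=0$.** Translate so that $I=[0,1]$. For each $\lambda\in(0,1]$, Theorem 3.2 with $\beta=\lambda n^{-\alpha}$ supplies a solution $a_\lambda$ of (4) on $I$. That equation gives $\max a_\lambda/\min a_\lambda\le e^\lambda$, and hence $a_\lambda=1+O(\lambda)$. Substituting this back into (4) gives, uniformly,

$$p_\lambda=\Big(\int_Ia_\lambda\Big)^{-2}\big(1+\lambda q+O(\lambda^2)\big).$$

The quantities $B$, $N$, $\Theta$ and the left side of (12) are linear in the kernel and vanish on constants. Divide by $\lambda$ and let $\lambda\to0$. With $B,N,\Theta$ now computed from $q$, we obtain $B,\Theta\ge0$, and $\Gamma_*(x,s)$ is at least the right side of (12).

Strictness follows as before, because

$$q(x,x)-q(x,s)=\int_0^1\big[\phi(s-x)+\phi(x-y)-\phi(s-y)\big]dy>0$$

and, for $s<1$,

$$N(x,s;s)=(1-s)\int_0^s\big[\phi(s-y)-\phi(x-y)\big]dy+s\int_s^1\big[\phi(x-y)-\phi(s-y)\big]dy>0.\qquad∎$$

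## C Proof of Theorem 2.1

By Appendix A, only $\alpha<1$, $\gamma\le1$ remains. If no $L_0$ works, Lemma 2.5 gives a sequence of models with $L\to\infty$ and indices $i<s$ with $\Gamma(i,s)\le0$. Let $\Delta=s-i$. Pass to a subsequence along which Theorem 3.2 holds with base index $i$, and $\Delta/L\to\xi\in[0,\infty]$. In each case we reach a contradiction by showing that $\Gamma(i,s)>0$ eventually.

**Case 1: $\xi=\infty$.** Lemma 3.1 and (3) give $R(i,i)\le CL^\gamma$. The triangle inequality gives $R(i,s)\ge\Delta^\gamma-R(i,i)$.

Sum (6) over all $y$. The $\chi$ terms with $y\in[i,s]$ cancel, and the boundary terms total at most $1$ in absolute value. At most $2r$ pairs with $t\in[i,s]$ and $y\notin[i,s]$ are at distance $r$, and $|\chi(r)|\le Cr^{\gamma-1}$. Therefore

$$|v_s-v_i|\le1+\frac CL\sum_{r\ge1}r^\gamma e^{-(r/L)^\alpha}\le CL^\gamma.$$

Hence $\Gamma(i,s)\ge\Delta^\gamma-CL^\gamma>0$ eventually.

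**Case 2: $0<\xi<\infty$.** Here and below we use the decomposition

$$P_{iy}-P_{ty}=G(i|y)(A_{iy}-A_{ty})+A_{ty}\big(G(i|y)-G(t|y)\big).\tag{13}$$

For $t\in[i,s]$ with $\hat t\to\tau$, and $\hat y\to z$, we have

$$\frac L\lambda(P_{iy}-P_{ty})\to q(0,z)-q(\tau,z).$$

If $\lambda_*>0$, this follows from the first limit in (5). If $\lambda_*=0$, it follows from (13) and both limits in (5), since then $\mu=\bar\phi'$.

By Lemma 3.1 and (3), the left side is bounded by a constant times $e^{-\phi(\hat y)}$ along the sequence. Also

$$h_t(y)=L^\gamma\int_{(t-y)/L}^{(t+1-y)/L}\psi'(r)\,dr,$$

and $\psi'$ is locally integrable. Dominated convergence in (2) gives $\Gamma(i,s)/(\lambda L^\gamma)\to\Gamma_*(0,\xi)$. This is positive by Proposition 3.3.

**Case 3: $\xi=0$, and either $\gamma<1$ or $0$ is interior to $I$.** Let $\sum'$ denote summation over $i\le t<s$ and $t'\in\{t,t+1\}$, with weight $\frac12$. Then

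$$\Gamma(i,s)={\sum}'\sum_y(P_{iy}-P_{t'y})h_t(y),\qquad{\sum}'(t'-i)=\Delta^2/2.$$

Write $\Gamma(i,s)=\Gamma_1+\Gamma_2$ according to the two terms of (13). Let $\kappa=\lambda\Delta^2L^{\gamma-2}/2$, and let $Y$ have density $p(0,\cdot)$, so that $\mu(0)=-\mathbb E\phi'(Y)$.

By (5) and dominated convergence, along any choice of pairs $(t,t')$ with $t'>i$,

$$\frac{L^{2-\gamma}}{\lambda(t'-i)}\sum_yA_{t'y}\big(G(i|y)-G(t'|y)\big)h_t(y)\to-\mathbb E\phi'(Y)\,\mathbb E\psi'(Y).$$

The convergence is therefore uniform over these pairs, and $\Gamma_2/\kappa$ has the same limit.

Next, $\Gamma_1=\sum_yG(i|y)Q(y)$, where $Q(y)=\sum'(A_{iy}-A_{t'y})h_t(y)$. For $y\notin[i,s]$, every term of $Q(y)$ is nonnegative. If $\hat y\to z\ne0$, then $Q(y)/\kappa\to k(z)\phi'(z)\psi'(z)$. By Fatou's lemma,

$$\liminf\frac1\kappa\sum_{y\notin[i,s]}G(i|y)Q(y)\ge\mathbb E[\phi'(Y)\psi'(Y)].$$

For the remaining $y$, reflecting $[i,s]$ shows that $\sum_{y=i}^s\sum'A_{t'y}h_t(y)=0$. Consequently

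$$\sum_{y=i}^sQ(y)=\sum_{y=i}^sA_{iy}\big[\psi(s-y)-\psi(y-i)\big]\ge0,$$

by pairing $y$ with $i+s-y$. On this range $|Q(y)|\le2\beta\Delta^{\alpha+\gamma}$ and $|G(i|y)-G(i|i)|\le C\lambda\Delta L^{-2}$. Hence

$$\sum_{y=i}^sG(i|y)Q(y)\ge-C\kappa(\Delta/L)^{\alpha+\gamma}=-o(\kappa).$$

Altogether,

$$\liminf\Gamma(i,s)/\kappa\ge\mathbb E[\phi'(Y)\psi'(Y)]-\mathbb E\phi'(Y)\,\mathbb E\psi'(Y),$$

where the right side may be $+\infty$. Now $\psi'=\gamma\operatorname{sgn}(\phi')\,|\phi'/\alpha|^{(1-\gamma)/(1-\alpha)}$ is a nondecreasing function of $\phi'$. In the present case, $\psi'(Y)$ is not almost surely constant. The covariance is therefore strictly positive.

**Case 4: $\xi=0$, $\gamma=1$, and $0$ is an endpoint of $I$.** Here $h_t(y)=1$ for $y\le t$ and $h_t(y)=-1$ otherwise. It suffices to show that, for all pairs $(t,t')$ above with $t'>i$,

$$\sum_{y\le t}(P_{iy}-P_{t'y})=\sum_{y>t}(P_{t'y}-P_{iy})>0.\tag{14}$$

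If $0=\sup I$, then $n-i=o(L)$ and $\mu(0)>0$. By (5), eventually $G(t'|y)>G(i|y)$ for all $y>t$. Since also $A_{t'y}\ge A_{iy}$, (14) follows.

If $0=\inf I$, then $s=o(L)$ and $\mu(0)<0$. By (5), there is $c_0>0$ such that eventually, for all these pairs,

$$\sum_{y\le t}A_{t'y}\big(G(i|y)-G(t'|y)\big)\ge c_0\lambda t(t'-i)L^{-2}.$$

Since $i\le t\le t'$, we have $\sum_{y\le t}(A_{iy}-A_{t'y})\ge0$. Telescoping gives $\sum_{y\le t}|A_{iy}-A_{t'y}|\le2(t'-i)\beta s^\alpha$. Replacing $G(i|y)$ by $G(i|i)$ and bounding the error by Lemma 3.1, we obtain

$$\sum_{y\le t}G(i|y)(A_{iy}-A_{t'y})\ge-C\lambda t(t'-i)L^{-2}(s/L)^\alpha.$$

As $s/L\to0$, these two bounds and (13) give (14). ∎
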